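# Minimal TDI matrices of a given size for full-dimensional polytopes form finitely many affine families

Claude

*Autonomous unpublished manuscript*

We prove that, up to unimodular changes of variables, the integral $m\times n$ matrices of minimal totally dual integral descriptions of full-dimensional polytopes are exactly the members of a finite, computable list of families, each depending affinely on free integer parameters. The same holds for the facet normals of the smooth polytopes of a given combinatorial type. In particular, it is decidable whether a combinatorial type has a smooth realization.

*Key words:* Total dual integrality, local unimodularity, Hilbert bases, smooth polytopes, toric varieties.

## 1. Introduction

Gerards and Sebő [11] showed that a totally dual integral description of a full-dimensional polyhedron has a unimodular basis in every vertex. We determine here what such local conditions impose on the matrix as a whole. They are Diophantine conditions of high degree, but for polytopes their solutions turn out to be described by finitely many *linear* systems.

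Our terminology for polyhedra and lattices is that of Schrijver [19]. All polyhedra are rational, $m>n\ge 1$, and $[m]:=\{1,\dots,m\}$. Let $A$ be an integral $m\times n$ matrix with rows $a_j$, and let $b\in\mathbb Q^m$.

The system $Ax\le b$ is *totally dual integral* (TDI) if $\min\{yb\mid yA=w,\ y\ge0\}$ has an integral optimal solution whenever $w$ is integral and the minimum exists. Every full-dimensional polytope has a unique minimal TDI description with an integral matrix (Schrijver [18]), called its *Schrijver system*.

An *affine family* is a set of the form
$$\{M_0+z_1M_1+\dots+z_rM_r\mid z_1,\dots,z_r\in\mathbb Z\},$$
where $r\ge0$ and $M_0,\dots,M_r$ are integral $m\times n$ matrices.

**Theorem 1.** *Given $m$ and $n$, one can compute a finite list of affine families with the following property. An integral $m\times n$ matrix $A$ is the matrix of the Schrijver system of some full-dimensional polytope if and only if $AU$ belongs to one of the families for some unimodular matrix $U$. The entries of the matrices defining the families have $m^{O(n)}$ binary digits.*

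The parameters are free: they are subject to no inequalities or other side conditions.

A full-dimensional simple polytope is *smooth* if in every vertex the primitive outer normals of the $n$ facets through that vertex have determinant $\pm1$. In the language of [11], its facet system is locally strongly unimodular in every vertex. If the facets are numbered $1,\dots,m$, the *type* of the polytope is the collection of those $n$-subsets of $[m]$ that correspond to vertices.

**Theorem 2.** *Given a collection $\mathcal K$ of $n$-subsets of $[m]$, one can compute a finite, possibly empty, list of affine families with the following property. The rows of $A$ are the primitive outer facet normals of some smooth polytope of type $\mathcal K$ if and only if $AU$ belongs to one of the families for some unimodular matrix $U$. The size bound of Theorem 1 holds here too.*

Both theorems, and the two corollaries below, are proved in Section 3.

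Normal fans of smooth polytopes correspond to smooth projective toric varieties, of dimension $n$ and Picard number $m-n$. These have been classified in small cases:

- for $n=2$, and for $n=3$ with $m\le 8$ (see Oda [16]);
- for $m-n=2$ (Kleinschmidt [14]) and $m-n=3$ (Batyrev [1]);
- for $m-n=4$ (Choi, Jang and Vallée [3]).

Theorem 2 shows that for every dimension and Picard number there is a classification by finitely many affine families, and that an algorithm produces it. The closest general finiteness results are of a different kind. Bogart et al. [2] show that there are finitely many smooth lattice polytopes with a given number of lattice points, a hypothesis that excludes free parameters. Choi and Park [4] show that for fixed $m-n$ there are finitely many types up to wedge operations.

It is an old question which types have a smooth realization. Obstructions were found by Gretenkort, Kleinschmidt and Sturmfels [13] and by Delaunay [6]; see [20] for a recent account. The question asks for integer solutions of determinantal equations of degree $n$, and we know of no earlier proof that it can be answered algorithmically.

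**Corollary 1.** *It is decidable whether a smooth polytope of a given type exists. If one exists, then there is one whose facet system has integral coefficients and right-hand sides with $m^{O(n)}$ binary digits. For fixed $n$ the problem is in NP.*

Fujino and Sato [9] constructed smooth projective toric varieties, other than projective spaces, on which every nontrivial nef line bundle is big. The next statement says that there are only finitely many of these for each dimension and Picard number.

**Corollary 2.** *Fix $m$ and $n$. With finitely many exceptions up to unimodular equivalence, the normal fan of a smooth $n$-dimensional polytope with $m$ facets refines the normal fan of a polytope whose dimension lies strictly between $0$ and $n$.*

The proofs borrow three ideas.

- We place the origin at the point that lexicographically maximizes the sorted slacks. This is the construction of Schmeidler's nucleolus [17], and the property we use is Kohlberg's criterion [15]. For smooth polytopes the point appears in Fukaya, Oh, Ohta and Ono [10]. The first step of its construction is the core of polyhedral adjunction theory [7].
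- We round right-hand sides in the spirit of Frank and Tardos [8].
- We split dual solutions into integral and fractional parts, as do Cook, Fonlupt and Schrijver [5].

**Remarks.** Full dimension is needed, for the same reason as in [11]. For coprime positive integers $\alpha,\beta$, the system $\alpha x\le0$, $-\beta x\le0$ is a minimal TDI description of $\{0\}$. These matrices do not form finitely many affine families.

Theorem 2 fails for unbounded polyhedra. Let $v_0,\dots,v_4\in\mathbb Z^2$ satisfy $\det(v_i,v_{i+1})=1$, and put $c_i:=\det(v_{i-1},v_{i+1})$. All triples $c_1,c_2,c_3\ge2$ occur for the normals of smooth unbounded polygons with five edges. We have $\det(v_0,v_4)=c_1c_2c_3-c_1-c_3$. On an affine family every $2\times2$ determinant is a polynomial of degree at most two, so one of the $c_i$ must be constant. Hence finitely many families do not suffice.

Theorem 1 concerns matrices, and the right-hand side we construct may split degenerate vertices. We make no claim about prescribed degenerate incidences, or about complete fans that do not come from polytopes.

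## 2. Towers of Hilbert bases

For $H\subseteq[m]$, let $A_H$ be the submatrix with the rows in $H$, and let $\operatorname{cone}(A_H)$ be the conic hull of these rows. The rows form a *Hilbert basis* if every integral vector in this cone is a non-negative integer combination of them. The Hilbert basis is *minimal* if no row is such a combination of the others. A Hilbert basis of rank $n$ generates the lattice $\mathbb Z^n$.

The *tight set* of a vertex is the set of indices of the inequalities that it satisfies with equality. The following is standard (Giles and Pulleyblank [12], cf. [19, Theorem 22.5]).

**(1)** *A feasible system whose matrix has rank $n$ is TDI if and only if the rows in each tight set form a Hilbert basis.*

Minimality is a local property as well. Let $e_j$ denote the $j$th unit vector.

**(2)** *A TDI description of a full-dimensional polytope is its Schrijver system if and only if the tight sets cover $[m]$ and the rows in each of them form a minimal Hilbert basis. In that case $e_j$ is the only integral optimal dual solution for the objective $a_j$.*

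Indeed, a zero row violates both conditions. If there is none, we translate so that $b>0$. Inequality $j$ can be deleted if and only if some integral $y\ge0$ other than $e_j$ satisfies $yA=a_j$ and $yb\le b_j$. (Such a $y$ has $y_j=0$.) If inequality $j$ is nowhere tight, total dual integrality supplies such a $y$. If it is tight in a vertex $v$, then the non-negative solutions of $yA=a_j$, $yb\le b_j$ are exactly the optimal dual solutions. These are the representations of $a_j$ by the rows tight in $v$.

We now introduce the structure behind the affine families. Let $0=d_0<d_1<\dots<d_p=n$. Let $V_k$ be the space of row vectors vanishing outside the first $d_k$ coordinates. Then $V_k^\perp$ consists of the column vectors vanishing in those coordinates. Write $A^k$ for the block of columns $d_{k-1}+1,\dots,d_k$, and $A^{>k}$ for the columns $d_k+1,\dots,n$. Thus $A^{>0}=A$, and $A^{>p}$ has no columns. The empty determinant is $1$.

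Suppose we are given sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_p\subseteq[m]$ and vectors $\psi^0,\dots,\psi^p\in\mathbb Q^m$ such that

**(a)** $\psi^0>0$, and for $k=1,\dots,p$ we have $\operatorname{cone}(A_{S_k})=V_k$, $\psi^k\ge0$, and $\psi^k_j=0$ for $j\in S_k$.

We define *nodes* from the top down. The only node of level $p+1$ is $[m]$. If $H$ is a node of level $k+1$, where $0\le k\le p$, its *children* are the tight sets of the vertices of
$$\Pi_k(H):=\{u\mid a_ju\le\psi^k_j\ \ (j\in H)\}.$$
These subsets of $H$ are the nodes of level $k$. The nodes of level $0$ are called *cells*.

**(3)** *Assume* (a), *and let $H$ be a node of level $k+1$. Then $A_H$ has rank $n$, the polyhedron $\Pi_k(H)$ has a vertex and lies in $V_k^\perp$, and every child of $H$ contains $S_k$. Moreover $\operatorname{cone}(A_H)$ is the union of the cones of the children of $H$.*

This follows by downward induction. The rank is $n$ for $[m]$ by (a), and for the other nodes because they are tight sets. The polyhedron contains $0$. Its inequalities include those in $S_k$. These hold with equality on the whole polyhedron, since their right-hand sides are $0$ and their cone is a linear space. The last assertion is linear programming duality. In particular, the cones of the cells cover $\mathbb Q^n$.

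We call the data a *tower* for $A$ if (a) holds and

**(b)** the cells cover $[m]$, and the rows in each cell form a minimal Hilbert basis.

The *family of the tower* is the set of all integral $m\times n$ matrices $\tilde A$ satisfying the equations
$$y\tilde A^k=yA^k. \tag{$*$}$$
There is one such equation for each $k\in\{1,\dots,p\}$ and each $y\in\mathbb Q^m$ that is supported on a node of level $k$ and has $yA^{>k}=0$. The equations are linear in $\tilde A$, so this is an affine family. It contains $A$.

For example, take the rows $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$. Let $p=2$, $S_1=\{1,2\}$, $S_2=[4]$, $\psi^2=0$, $\psi^1=(0,0,1,1)$ and $\psi^0=(1,1,1,1)$. The nodes of level $1$ are $\{1,2,3\}$ and $\{1,2,4\}$. The family consists of the matrices with rows $(1,0)$, $(-1,0)$, $(z_1,1)$, $(z_2,-1)$.

**(4)** *Let $\tilde A$ belong to the family of a tower for $A$.*

(i) *The same data are a tower for $\tilde A$, with the same nodes and the same family.*

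(ii) *There is a vector $\tilde b$ such that $\tilde Ax\le\tilde b$ is the Schrijver system of a full-dimensional polytope whose tight sets are exactly the cells.*

**Proof.** (i) We first claim that for each node $H$ of level $k\ge1$ there is a unimodular matrix $U$ with
$$\tilde A_H^{>k-1}=A_H^{>k-1}U.$$
This is vacuous for $k=p+1$. For $k\le p$, the claim for a parent of $H$ gives $\tilde A_H^{>k}=A_H^{>k}U'$ with $U'$ unimodular. By $(*)$, the columns of $\tilde A_H^k-A_H^k$ lie in the column space of $A_H^{>k}$. So $\tilde A_H^k-A_H^k=A_H^{>k}X$ for a rational matrix $X$. Since $H$ contains a cell, the rows of $A_H^{>k}$ generate $\mathbb Z^{n-d_k}$. Hence $X$ is integral, and we may take
$$U=\begin{pmatrix}I&0\\X&U'\end{pmatrix}.$$

By (b), every index $j$ lies in a node of each level. If $a_j\in V_k$, we may apply $(*)$ to $y=e_j$ at the levels $k,\dots,p$, and we get $\tilde a_j-a_j\in V_{k-1}$. (So the members of the family are block triangular, with the same diagonal blocks.) Induction on $k$ now gives $\operatorname{cone}(\tilde A_{S_k})=V_k$. Thus (a) holds for $\tilde A$.

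Let $H$ be a node of level $k+1$ for both matrices. By (3), both versions of $\Pi_k(H)$ lie in $V_k^\perp$. There they are defined by $A_H^{>k}$ and by $A_H^{>k}U$ respectively, with the same right-hand side. So $H$ has the same children in both cases, and all nodes agree. The claim for level $1$ shows that (b) holds for $\tilde A$. The claim also shows that the same vectors $y$ occur in $(*)$ for both matrices. Hence the families agree.

(ii) Put $\tilde b:=\sum_{k=0}^p\tau^k\psi^k$ with $\tau$ a large integer. We have $\tilde b>0$, and the rows of $\tilde A$ positively span $\mathbb Q^n$. So $\tilde Ax\le \tilde b$ describes a full-dimensional polytope.

Let $\tilde A_B$ be a nonsingular $n\times n$ submatrix. Put $u^k:=\tilde A_B^{-1}\psi_B^k$ and $\sigma^k:=\psi^k-\tilde Au^k$. The basic solution belonging to $B$ has slack vector $\sum_k\tau^k\sigma^k$. There are finitely many $B$. So for large $\tau$ this solution is feasible exactly when, for each $j$, the first nonzero term of $\sigma^p_j,\dots,\sigma^0_j$, if there is one, is positive.

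Put $H_{p+1}:=[m]$ and $H_k:=\{j\in H_{k+1}\mid\sigma_j^k=0\}$. The feasibility condition says that each $u^k$ is a vertex of $\Pi_k(H_{k+1})$, formed with $\tilde A$, and has tight set $H_k$. The tight set of the basic solution is then the cell $H_0$. Conversely, every cell arises in this way from any basis $B$ that it contains. Now apply (1), (2) and (b). $\square$

So every tower yields a whole family of Schrijver systems. The main point is that every Schrijver system of a polytope has a tower whose equations are bounded in terms of $m$ and $n$ alone. Put
$$\Delta:=m^{(6m^3)^n}.$$

**(5)** *Let $Ax\le b$ be the Schrijver system of a full-dimensional polytope $P$. After a unimodular change of variables, $A$ has a tower with the following properties.*

(i) *Each cell is contained in the tight set of a vertex of $P$.*

(ii) *For each node $H$ of level $k\ge1$, the maximal subdeterminants of $A_H^{>k-1}$ are at most $\Delta$ in absolute value.*

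(iii) *The family of the tower is defined by linear equations whose coefficients and right-hand sides are integers of absolute value at most $m^2\Delta^3$.*

Statement (5) is proved in the next section.

## 3. Proof of Theorems 1 and 2

The proof of (5) rests on three lemmas. Write $s(x):=b-Ax$ for the vector of slacks, and put $P_H:=\{x\mid A_Hx\le b_H\}$. If $yA=w$, then $y\,s(x)=yb-wx$. So dual solutions may be compared by means of $y\,s(x)$, for any fixed $x$. The polyhedra in the first two lemmas need not be bounded.

The first lemma says that a gap in the slacks separates off a TDI subsystem.

**Lemma 1.** *Let $Ax\le b$ be a TDI description of $P$, let $z\in P$, and let $A_H$ have rank $n$. Suppose that $s_j(z)\le\theta$ for $j\in H$ and $s_j(z)>n\theta$ for $j\notin H$. Then $A_Hx\le b_H$ is TDI, and every vertex of $P_H$ is a vertex of $P$.*

**Proof.** Let $v$ be a vertex of $P_H$ with tight set $T\subseteq H$, and let $B\subseteq T$ be a basis. Consider an integral vector $w=\sum_{i\in B}\lambda_ia_i$ with $0\le\lambda_i\le1$. Let $y$ be an integral optimal dual solution for $w$ in the whole system. Then
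$$y\,s(z)\le\sum_{i\in B}\lambda_is_i(z)\le n\theta,$$
so $y$ is supported on $H$. Hence $yb\ge wv=\sum_{i\in B}\lambda_ib_i\ge yb$. It follows that $y$ is supported on $T$, and that the maximum of $wx$ over $P$ equals $wv$.

If all $\lambda_i$ are $1$, then $v$ is the only maximizer of $wx$ over $P_H\supseteq P$. So $v\in P$, and $v$ is a vertex of $P$.

By Carathéodory's theorem, each integral vector in $\operatorname{cone}(A_T)$ is a non-negative integer combination of the rows in some basis $B\subseteq T$, plus a vector $w$ as above. So the rows in $T$ form a Hilbert basis, and (1) applies. $\square$

The second lemma says that comparable slacks force small determinants.

**Lemma 2.** *Let $Ax\le b$ be a TDI system with at most $m$ rows, let $z$ be feasible, and let $t>0$. Suppose that $V_k$ is spanned by rows of $A$, that $s_j(z)\le\theta$ for all $j$, and that $s_j(z)\ge t$ whenever $a_j\notin V_k$. Then the maximal subdeterminants of $A^{>k}$ are at most $(1+n\theta/t)^m$ in absolute value.*

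**Proof.** Let $A_F^{>k}$ be square and nonsingular, and let the rows in $G$ be a basis of $V_k$. The half-open parallelepiped spanned by the rows of $A_F^{>k}$ contains exactly $|\det A_F^{>k}|$ integral vectors.

Let $\bar w$ be one of them. Express $(0,\bar w)\in\mathbb Z^n$ in the basis $F\cup G$, and reduce the coefficients on $G$ modulo $1$. This gives an integral vector $w=\sum_{j\in F\cup G}\lambda_ja_j$ with $0\le\lambda_j<1$ whose last $n-d_k$ coordinates are $\bar w$.

An integral optimal dual solution $y$ for $w$ satisfies $y\,s(z)\le n\theta$. So $0\le y_j\le n\theta/t$ whenever $a_j\notin V_k$. These components of $y$ determine $\bar w=yA^{>k}$, and there are at most $(1+n\theta/t)^m$ choices for them. $\square$

The third lemma produces the gaps.

**Lemma 3.** *Let $b\in\mathbb Q^m$, let $t>0$, and let $D$ be a positive integer. There are $\psi\in\mathbb Q^m$ and $\varepsilon$ with*
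$$t\le\varepsilon\le(mD)^{4m^2}t,\qquad\|b-\psi\|_\infty\le\varepsilon,$$
*such that each $y\in\mathbb Z^m$ with $\|y\|_\infty\le D$ satisfies $y\psi=0$ or $|y\psi|>6m^2D^2\varepsilon$.*

**Proof.** Put $\gamma:=(mD)^m$ and $\rho_i:=(7m^2D^2\gamma)^it$. Let $N_i$ be the linear hull of the integral vectors $y$ with $\|y\|_\infty\le D$ and $|yb|\le\rho_i$. These spaces increase with $i$, so $N_i=N_{i+1}$ for some $i$ with $0\le i\le m$. Put $\varepsilon:=\gamma\rho_i$. Since $m\ge2$, we have $\varepsilon/t\le(mD)^{m^2+6m}\le(mD)^{4m^2}$.

Choose a basis of $N_i$ among the vectors that define it. By Cramer's rule there is a rational vector $f$ with $\|f\|_\infty\le\gamma\rho_i$ and $yf=yb$ for all $y\in N_i$. Put $\psi:=b-f$. Then $y\psi=0$ on $N_i$. An integral $y\notin N_i$ with $\|y\|_\infty\le D$ has $|yb|>\rho_{i+1}=7m^2D^2\varepsilon$ and $|yf|\le mD\varepsilon$. $\square$

**Proof of (5).** Choose a point of $P$ whose slacks, sorted increasingly, form a lexicographically largest vector. For each ordering of the slacks this is a sequence of linear programs, so the point may be taken rational. Translate it to the origin. Since $P$ is full-dimensional and $A$ has no zero row, we now have $b>0$.

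For every $t$, the cone of the rows with $b_j\le t$ is a linear space. Otherwise some direction $x$ has $a_jx\le0$ for all these rows, with strict inequality for at least one. A small step in that direction would increase the sorted slack vector.

Let $t_1<\dots<t_p$ be the values of $t$ at which this space grows, and put $S_k:=\{j\mid b_j\le t_k\}$. The last space is $\mathbb Q^n$, because $P$ is bounded. After a unimodular change of variables, $\operatorname{cone}(A_{S_k})=V_k$ for suitable $d_1<\dots<d_p$. Note that
$$a_j\notin V_{k-1}\quad\text{implies}\quad b_j\ge t_k. \tag{$**$}$$

Put $D_{p+1}:=1$ and $D_k:=(mD_{k+1})^{5m^3}$. Then $1+\log_mD_k\le6m^3(1+\log_mD_{k+1})$, so every $D_k$ is at most $\Delta$. We construct $\psi^p,\dots,\psi^1$ in this order, so that each node $H$ of level $k\ge1$ has the following two properties.

(α) The system $A_Hx\le b_H$ is TDI, and the vertices of $P_H$ are vertices of $P$.

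(β) The maximal subdeterminants of $A_H^{>k-1}$ are at most $D_k$ in absolute value.

Both hold at level $p+1$. Suppose they hold at level $k+1$, where $k\ge1$. Apply Lemma 3 to $b$, $t:=t_k$ and $D:=D_{k+1}$, and put $\psi^k:=\psi$. Each $\psi_j$ is zero or exceeds $2\varepsilon$ in absolute value. Since $\psi_j\ge-\varepsilon$, we get $\psi\ge0$. For $j\in S_k$ we have $\psi_j\le t_k+\varepsilon\le2\varepsilon$, and so $\psi_j=0$. Thus the requirements of (a) hold at this level, and (3) applies to it.

Let $H'$ be a node of level $k+1$. Let $u$ be a vertex of $\Pi_k(H')$, with tight set $H$. By (3), $u\in V_k^\perp$ and $S_k\subseteq H$. Choose $F\subseteq H$ with $A_F^{>k}$ square and nonsingular.

Take $j\in H'\setminus H$. By Cramer's rule and (β), there is an integral $y$ supported on $F\cup\{j\}$ with $yA^{>k}=0$, $y_j>0$ and $\|y\|_\infty\le D$. Then
$$y\psi=y(\psi-Au)=y_j(\psi_j-a_ju)>0.$$
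By Lemma 3, $\psi_j-a_ju>6m^2D\varepsilon$. Consequently
$$|s_j(u)|\le\varepsilon\quad(j\in H),\qquad s_j(u)>(6m^2D-1)\varepsilon\quad(j\in H'\setminus H).$$

The point $u$ need not lie in $P_{H'}$, so we correct it. Consider the polyhedron
$$\{x\in V_k^\perp\mid s_j(x)\ge t_k\text{ for all }j\in H\text{ with }a_j\notin V_k\}.$$
It contains $0$ by $(**)$, and it is pointed. Let $z$ be one of its vertices. There is a set $F'\subseteq H$ such that $A_{F'}^{>k}$ is square and nonsingular and $s_i(z)=t_k$ for $i\in F'$. For these $i$ we have $|a_i(z-u)|\le t_k+\varepsilon\le2\varepsilon$.

By (β), each row of $A_{H'}^{>k}$ is a combination of the rows of $A_{F'}^{>k}$ with coefficients at most $D$ in absolute value. Since $z-u\in V_k^\perp$, we get $|a_j(z-u)|\le2nD\varepsilon$ for all $j\in H'$. With $\theta:=3nD\varepsilon$ it follows that
$$s_j(z)\le\theta\quad(j\in H),\qquad s_j(z)>n\theta\quad(j\in H'\setminus H).$$

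Moreover $s_j(z)=b_j>0$ whenever $a_j\in V_k$. Hence $z\in P_{H'}$. Lemma 1, applied to the system with the rows in $H'$, gives (α) for $H$.

By the choice of $z$ and by $(**)$, we have $s_j(z)\ge t_k$ for all $j\in H$ with $a_j\notin V_{k-1}$. Also $S_{k-1}\subseteq H$. So Lemma 2 applies to the system with the rows in $H$ and the space $V_{k-1}$. It bounds the maximal subdeterminants of $A_H^{>k-1}$ by
$$\bigl(1+3n^2D(mD)^{4m^2}\bigr)^m\le(mD)^{5m^3}=D_k.$$
This is (β) for $H$. The construction is complete, and (ii) is proved.

Put $\psi^0:=b$. The cells are then the tight sets of the vertices of the polyhedra $P_H$, for $H$ of level $1$. So (α) gives (i). By (α) and (1), the rows in each cell form a Hilbert basis. It is minimal by (i) and (2).

Now let $j\in[m]$. By (3), $a_j$ lies in the cone of some cell $T$. So $a_j=yA$ for an integral $y\ge0$ supported on $T$. By (i), $y$ is an optimal dual solution for $a_j$ in the whole system. By (2), $y=e_j$, and hence $j\in T$. Thus (b) holds and we have a tower.

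It remains to prove (iii). For each $k$, choose $G_k\subseteq S_k$ with $A^k_{G_k}$ square and nonsingular. Let $H$ be a node of level $k$, and choose $F\subseteq H$ with $A_F^{>k}$ square and nonsingular. The matrix $A^{>k-1}_{G_k\cup F}$ is block triangular, so (ii) gives $|\det A^k_{G_k}|\le\Delta$. Bring $A_{G_k}^k$ into Hermite normal form by unimodular column operations within block $k$. This affects neither the tower nor (i) and (ii). Afterwards the entries of $A^k_{G_k}$ are at most $\Delta$ in absolute value.

Among the vectors $y$ supported on $H$ with $yA^{>k}=0$, it suffices to use a spanning set in $(*)$. By Cramer's rule and (ii) for a parent of $H$, there is a spanning set of integral vectors with $\|y\|_\infty\le\Delta$.

By (ii), each row of $A_H^{>k-1}$ is a combination of the rows of $A^{>k-1}_{G_k\cup F}$ with coefficients at most $\Delta$ in absolute value. So $yA^{>k-1}=(yA^k,0)$ is such a combination with coefficients at most $m\Delta^2$ in absolute value, and its coefficients on $F$ vanish. Hence $\|yA^k\|_\infty\le nm\Delta^3\le m^2\Delta^3$. $\square$

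We can now derive the results of Section 1.

**Proof of Theorem 1.** Run through all systems of at most $mn$ linear equations in the entries of an $m\times n$ matrix, with integral coefficients and right-hand sides of absolute value at most $m^2\Delta^3$. If such a system has integral solutions, we can write its set of integral solutions as an affine family in polynomial time [19, Chapter 5]. The entries of $M_0,\dots,M_r$ then have $m^{O(n)}$ binary digits. Put this family on the list if it is the family of some tower for $M_0$.

This condition can be decided. There are finitely many choices for the numbers $d_k$ and the sets $S_k$. The nodes depend only on the signs of the slacks of the basic solutions of the systems $M_0u\le\psi^k$. These slacks are finitely many linear forms in the vectors $\psi^k$. So the sign patterns compatible with (a) can be enumerated by linear programming. For each pattern, condition (b) is a finite check, and $(*)$ gives the family.

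By (4)(ii), every member of a listed family is the matrix of the Schrijver system of a full-dimensional polytope. This property is invariant under unimodular changes of variables.

Conversely, let $A$ have this property. By (5), some $AU$ has a tower whose family is the set of integral solutions of one of the systems considered. By (4)(i), this set is also the family of a tower for its member $M_0$. So it is on the list. $\square$

**Proof of Theorem 2.** Proceed as before, but use only towers whose collection of cells is $\mathcal K$.

For a member of a listed family, (4)(ii) gives a polytope whose tight sets are the members of $\mathcal K$. Exactly $n$ inequalities are tight in each vertex, and each inequality is tight in some vertex. So the polytope is simple, and the inequalities define its $m$ facets. The rows tight in a vertex are linearly independent and generate $\mathbb Z^n$. Hence they are primitive and have determinant $\pm1$. The polytope is therefore smooth of type $\mathcal K$.

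Conversely, let $P$ be smooth of type $\mathcal K$. By (1) and (2), its facet system with primitive rows is its Schrijver system. Take the tower of (5). Each cell has at least $n$ elements and is contained in a member of $\mathcal K$, so it is a member of $\mathcal K$. The cones of the cells cover $\mathbb Q^n$, so every member of $\mathcal K$ is a cell. As before, the family of this tower is on the list. $\square$

**Proof of Corollary 1.** A smooth polytope of type $\mathcal K$ exists if and only if the list of Theorem 2 is nonempty. In that case let $A$ be the matrix $M_0$ of a listed family. The linear system
$$b_j-a_jA_B^{-1}b_B\ge1\qquad(B\in\mathcal K,\ j\notin B)$$
in the unknown $b$ is feasible, and its coefficients have $m^{O(n)}$ digits. So it has a rational solution of size $m^{O(n)}$, and after scaling an integral one.

For this $b$, each $B\in\mathcal K$ is the tight set of a vertex of $\{x\mid Ax\le b\}$. There are no other vertices, because the cones of these sets cover $\mathbb Q^n$. For fixed $n$, the pair $(A,b)$ is a certificate of polynomial size. It can be checked by running through all $n$-subsets of $[m]$. $\square$

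**Proof of Corollary 2.** Take the tower of (5) for a smooth polytope $P$. As shown above, its cells are the tight sets of the vertices of $P$.

If $[m]$ is a node of level $1$, then by (5)(ii) all $n\times n$ subdeterminants of $A$ are at most $\Delta$ in absolute value. Up to unimodular equivalence this leaves finitely many matrices, and each of them supports finitely many fans.

Otherwise, let $k\ge1$ be the largest level that has a node different from $[m]$. Then $[m]$ is the only node of level $k+1$. Since the cells cover $[m]$, this node has at least two children. So the polytope $\Pi_k([m])$ has dimension at least $1$. It lies in $V_k^\perp$, so its dimension is less than $n$. Every cell is contained in the tight set of one of its vertices. Hence the normal fan of $P$ refines its normal fan. $\square$

## References

[1] V.V. Batyrev, "On the classification of smooth projective toric varieties," *Tôhoku Mathematical Journal* 43 (1991) 569–585.

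[2] T. Bogart, C. Haase, M. Hering, B. Lorenz, B. Nill, A. Paffenholz, G. Rote, F. Santos and H. Schenck, "Few smooth d-polytopes with n lattice points," arXiv:1010.3887.

[3] S. Choi, H. Jang and M. Vallée, "Complete non-singular toric varieties with Picard number 4," preprint (2025).

[4] S. Choi and H. Park, "Wedge operations and torus symmetries II," *Canadian Journal of Mathematics* 69 (2017) 767–789.

[5] W. Cook, J. Fonlupt and A. Schrijver, "An integer analogue of Carathéodory's theorem," *Journal of Combinatorial Theory B* 40 (1986) 63–70.

[6] C. Delaunay, "On hyperbolicity of toric real threefolds," *International Mathematics Research Notices* (2005) 3191–3201.

[7] S. Di Rocco, C. Haase, B. Nill and A. Paffenholz, "Polyhedral adjunction theory," *Algebra & Number Theory* 7 (2013) 2417–2446.

[8] A. Frank and É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization," *Combinatorica* 7 (1987) 49–65.

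[9] O. Fujino and H. Sato, "Smooth projective toric varieties whose nontrivial nef line bundles are big," *Proceedings of the Japan Academy A* 85 (2009) 89–94.

[10] K. Fukaya, Y.-G. Oh, H. Ohta and K. Ono, "Lagrangian Floer theory on compact toric manifolds, I," *Duke Mathematical Journal* 151 (2010) 23–175.

[11] A.M.H. Gerards and A. Sebő, "Total dual integrality implies local strong unimodularity," *Mathematical Programming* 38 (1987) 69–73.

[12] R. Giles and W. Pulleyblank, "Total dual integrality and integer polyhedra," *Linear Algebra and its Applications* 25 (1979) 191–196.

[13] J. Gretenkort, P. Kleinschmidt and B. Sturmfels, "On the existence of certain smooth toric varieties," *Discrete & Computational Geometry* 5 (1990) 255–262.

[14] P. Kleinschmidt, "A classification of toric varieties with few generators," *Aequationes Mathematicae* 35 (1988) 254–266.

[15] E. Kohlberg, "On the nucleolus of a characteristic function game," *SIAM Journal on Applied Mathematics* 20 (1971) 62–66.

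[16] T. Oda, *Convex bodies and algebraic geometry* (Springer, Berlin, 1988).

[17] D. Schmeidler, "The nucleolus of a characteristic function game," *SIAM Journal on Applied Mathematics* 17 (1969) 1163–1170.

[18] A. Schrijver, "On total dual integrality," *Linear Algebra and its Applications* 38 (1981) 27–32.

[19] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[20] "Smooth 3-polytopes," preprint, arXiv:2612.37894 (2026).
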